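\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}

\title{Minimax risk bounds for stationary ARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find, up to logarithmic factors, the minimax risk of forecasting a stationary Gaussian ARCH($p$) process from $n$ observations, for all $2\le p\le n/2$ and every bound $\rho$ on the sum of the coefficients. It is $\min(p,n^{1/r})/n$, where $r$ is the Kesten tail index of $\rho$, clipped to $[1,2]$. Finite variance alone, with no margin, sparsity or mixing assumption, makes all orders up to $n/2$ uniformly learnable, at a rate which is necessarily logarithmic. Strict stationarity alone does not.
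\end{abstract}

\section{Introduction}

A forecaster sees a stretch $\X_1^n=(X_1,\dots,X_n)$ of a time series and must predict $X_{n+1}$. If the model has $p$ free parameters, the price of not knowing them is usually about $p/n$. One can pay less by assuming that the parameters are sparse or decay quickly, but such assumptions are hard to defend. Stationarity is assumed almost everywhere, and it too restricts the parameters. How much of the price does it remove?

Risk bounds for dependent data, such as those of \citet{Meir} and \citet{MR}, combine mixing coefficients with the complexity of the model. \citet{MSS} observed that stationarity already bounds the Gaussian complexity of linear autoregressions, and suggested that the same should hold for autoregressive conditionally heteroskedastic (ARCH) models. Their bound grows quickly with the order and comes without a lower bound, so it leaves open whether stationarity ever improves on counting parameters. Their later bounds \citep{MSS17} cover more models, again under mixing. \citet{HJW} and \citet{HJiW} dispense with mixing, and find minimax prediction risks for finite Markov chains and hidden Markov models.

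The theory for ARCH models \citep{Engle} mostly fixes the process or the dimension. \citet{BHK} and \citet{RZ} give asymptotics for parametric families. \citet{Subba} lets the fitted order grow, with rates that depend on the decay of the true coefficients. \citet{BL} prove an oracle inequality for GARCH-type forecasts of fixed dimension, under moment and stability conditions. \citet{DSC} study minimax estimation of a smooth volatility function with fixed lag orders. We know of no minimax theory for orders that grow with the sample.

We supply one here. If the coefficients sum to at most $\rho$, then an ARCH($p$) model behaves as though it had $\min(p,n^{1/r})$ parameters, where $r\in[1,2]$ is set by the tail index $\kappa$ of the squared ARCH(1) process with coefficient $\rho$. The mechanism is clearest for $1<\kappa<2$. A coefficient of size $\delta$ reveals itself after a squared observation of size $1/\delta$. The sample contains such an observation when $\delta\ge n^{-1/\kappa}$, and stationarity leaves room for about $n^{1/\kappa}$ coefficients that large. The hardest case is $\rho=1$, where no moment is uniformly bounded. There the risk still tends to zero uniformly over all orders up to $n/2$, while for every $\rho>1$ it does not.

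Section~\ref{sec:prelim} defines the model and the risk. Section~\ref{sec:results} states and proves the bounds, and Section~\ref{sec:app} applies them to GARCH models. Section~\ref{sec:disc} describes what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{ARCH processes}

Let $\epsilon_t$, $t\in\mathbb Z$, be IID standard Gaussian. Put $\xi_t=\epsilon_t^2$ and $\F_t=\sigma(\epsilon_s:s\le t)$.

\begin{definition}[ARCH]
An ARCH($p$) process with parameters $\omega>0$ and $a\in[0,\infty)^p$ satisfies
\[
X_t=V_t^{1/2}\epsilon_t,\qquad Y_t=X_t^2,\qquad V_t=\omega+\sum_{j=1}^pa_jY_{t-j},
\]
with $V_t$ measurable with respect to $\F_{t-1}$.
\end{definition}

Stationarity will always mean strict stationarity. Iterating the recursion gives the Volterra series \citep{GKL}
\begin{equation}\label{eq:chain}
V_t=\omega\sum_{v\le t}G(v,t),\qquad
G(v,t)=\sum_{v=t_0<\dots<t_l=t}\ \prod_{i=1}^l a_{t_i-t_{i-1}}\xi_{t_{i-1}},
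\end{equation}
where $G(t,t)=1$. We call $(t_0,\dots,t_l)$ a \emph{chain} with \emph{source} $v$. A stationary solution exists exactly when the series is finite almost surely, and it is then unique \citep{BP}. It has a finite moment of some positive order \citep{BHK}. Its variance is finite exactly when $\|a\|_1<1$. By Minkowski's inequality,
\begin{equation}\label{eq:mink}
\|Y_t\|_s\le\frac{\omega\|\xi\|_s}{1-\|a\|_1\|\xi\|_s}
\qquad\text{if } s\ge1 \text{ and } \|a\|_1\|\xi\|_s<1 .
\end{equation}

\subsection{The tail index}

For $0<\beta<\exp(-\E\log\xi)\approx3.56$, let $\kappa(\beta)$ be the positive root of $\E(\beta\xi)^\kappa=1$. It decreases in $\beta$, with $\kappa(3^{-1/2})=2$ and $\kappa(1)=1$. Write $V^\beta,Y^\beta$ for the ARCH(1) process with $\omega=1$ and $a_1=\beta$, so that
\[
Y_t^\beta=\sum_{i\ge0}\beta^i\xi_{t-i}\cdots\xi_t .
\]

\begin{theorem}[\citet{Kesten}, \citet{Goldie}]\label{thm:kesten}
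As $x\to\infty$, $x^{\kappa(\beta)}\P(Y_t^\beta>x)$ has a positive finite limit.
\end{theorem}

\subsection{Prediction risk}

Let $\varphi_v$ be the $N(0,v)$ density. A forecaster $\widehat f$ maps $\X_1^n$ to a density for $X_{n+1}$. Its risk is its excess logarithmic loss over someone who knows the conditional variance:
\[
R(\widehat f)=\E\,\KL\big(\varphi_{V_{n+1}}\,\big\|\,\widehat f(\cdot\mid\X_1^n)\big).
\]

\begin{definition}[Minimax risk]
For $0<\rho\le\infty$, let $\RR_n(p,\rho)=\inf_{\widehat f}\sup R(\widehat f)$. The supremum is over all stationary ARCH($p$) processes with $\omega>0$ and $\|a\|_1\le\rho$.
\end{definition}

Throughout, $m=\lfloor n/2\rfloor$ and $\ell=\log n$. Positive constants $c,C$ depend at most on $\rho$, and $n$ exceeds a threshold depending only on $\rho$.

\section{Results}\label{sec:results}

Let $r=2$ for $\rho\le3^{-1/2}$, let $r=\kappa(\rho)$ for $3^{-1/2}<\rho<1$, and let $r=1$ for $\rho\ge1$.

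\begin{theorem}\label{thm:main}
For every $0<\rho\le\infty$ and all $2\le p\le m$,
\[
\frac{c}{\log^3n}\cdot\frac{\min(p,n^{1/r})}{n}\ \le\ \RR_n(p,\rho)\ \le\ C\log^2n\cdot\frac{\min(p,n^{1/r})}{n}.
\]
\end{theorem}

When $\rho\ge1$ and $p=m$, the logarithms decide whether learning is possible at all. The next theorem settles this.

\begin{theorem}\label{thm:boundary}
At the boundary of finite variance,
\[
\frac{c}{\log n}\le\RR_n(m,1)\le\frac{C}{(\log n)^{1/10}},
\]
and the lower bound holds already for processes of finite variance. For every $\rho>1$, $\RR_n(m,\rho)\ge c$.
\end{theorem}

One forecaster attains all the upper bounds without knowing $p$, $\rho$ or $\omega$. The results carry over to point forecasts.

\begin{corollary}\label{cor:point}
Both theorems hold for forecasts $\widehat V$ of $V_{n+1}$ under the loss $\min\{1,(\widehat V/V_{n+1}-1)^2\}$.
\end{corollary}

\subsection{Proof components}

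For the upper bounds we build a forecaster which does well whenever $V_t$ can be approximated using few lags, and then derive such approximations from stationarity. The lower bounds come last.

\subsubsection{A supermartingale}

A \emph{positive polynomial} is a polynomial in finitely many $\xi_t$, with nonnegative coefficients and degree at most one in each variable. From $\sqrt y=1+(y-1)/2-(\sqrt y-1)^2/2$ we get a constant $c_0>0$ such that, for $0\le w\le1$,
\begin{equation}\label{eq:sqrt}
\E\sqrt{1+w(\xi-1)}\le e^{-c_0w^2},\qquad \E\log(1+w(\xi-1))\le-2c_0w^2 .
\end{equation}

Suppose $\omega=1$, $p\le m$ and $\|a\|_1\le1$, and put $A_i=\sum_{j\ge i}a_j$. For a set $\mathcal S$ of sources, define
\[
V^{\mathcal S}_t=\sum_{v\in\mathcal S,\,v\le t}G(v,t),\qquad Y_t^{\mathcal S}=\xi_tV_t^{\mathcal S},\qquad
Z_t^{\mathcal S}=\sum_{i=1}^mA_iY^{\mathcal S}_{t+1-i}.
\]
Thus $Z_t^{\mathcal S}$ is the total direct contribution of the past to future variances. If $t\notin\mathcal S$, then $V_t^{\mathcal S}=\sum_ja_jY_{t-j}^{\mathcal S}\le Z_{t-1}^{\mathcal S}$ and
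\begin{equation}\label{eq:super}
Z_t^{\mathcal S}=Z_{t-1}^{\mathcal S}+A_1Y_t^{\mathcal S}-V_t^{\mathcal S}\le Z_{t-1}^{\mathcal S}+V_t^{\mathcal S}(\xi_t-1).
\end{equation}

\begin{lemma}\label{lem:moment}
Under these assumptions, $\E\sqrt{V_t}\le Cm^3$. In particular $\E\sqrt{Y_t}\le n^4$.
\end{lemma}

\begin{proof}
Take $\mathcal S=\{0\}$ and write $Z=Z^{\mathcal S}$. For $s\ge0$, the numbers $z_t=\sum_{j\ge t-s}a_jY^{\mathcal S}_{t-j}$, $s<t\le s+m$, sum to $Z_s$. Choose an $\F_s$-measurable $t_*$ with $z_{t_*}\ge Z_s/m$.

By linearity and \eqref{eq:super}, $Z_{s+m}=\sum_tz_t\xi_tH_t$, where $H_t$ is a positive polynomial in $\xi_{t+1},\dots,\xi_{s+m}$ with mean at most one. So $\E[Z_{s+m}\mid\F_s,\xi_{t_*}]=A+B\xi_{t_*}$, with $A+B\le Z_s$ and $0\le A\le(1-1/m)Z_s$. Jensen's inequality and \eqref{eq:sqrt} give $\E\sqrt{Z_{s+m}}\le e^{-c_0/m^2}\E\sqrt{Z_s}$.

Also $\E\sqrt{Z_s}$ is nonincreasing and at most one, and $G(0,t)\le Z_{t-1}$ for $t\ge1$. Hence $\E\sqrt{V_0}\le\sum_{t\ge0}\E\sqrt{G(0,t)}\le Cm^3$.
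\end{proof}

\subsubsection{The forecaster}

A \emph{rule} $e$ gives a density $f_t^e(\cdot\mid\X_1^{t-1})$ for each $m<t\le n+1$. Take countably many rules with prior weights $w(e)$, and let $Q_t(\cdot\mid\X_1^{t-1})$ be their Bayes predictive density. Following \citet{YB} and \citet{HJW}, set
\[
\widehat f(\cdot\mid\X_1^n)=\frac1{n+1-m}\sum_{t=m+1}^{n+1}Q_t(\cdot\mid\X_{n-t+2}^n).
\]
We have $\prod_tQ_t(X_t)\ge w(e)\prod_tf^e_t(X_t)$ for every $e$. Convexity of $\KL$ and stationarity therefore give
\begin{equation}\label{eq:mix}
R(\widehat f)\le\frac2n\,\E\inf_e\Big\{\log\frac1{w(e)}+\sum_{t=m+1}^{n+1}\log\frac{\varphi_{V_t}(X_t)}{f_t^e(X_t)}\Big\}.
\end{equation}

To guard against errors of scale, let $\psi_v=\int\varphi_{ve^z}\,dz/(\pi(1+z^2))$. Since $\varphi_{ve^y}\ge e^{-1/2}\varphi_v$ for $0\le y\le1$,
\begin{equation}\label{eq:psi}
\log(\varphi_v/\psi_{v'})\le C+2\log\big(2+|\log(v/v')|\big).
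\end{equation}
We use two kinds of rule.

\emph{Type A} is specified by integers $M\ge2$ and $i$, and a vector $b\in[0,\infty)^m$ whose nonzero entries have the form $e^{l_j/M}$, $l_j\in\mathbb Z$. With $W_t=Y_1e^{i/M}+\sum_jb_jY_{t-j}$, it predicts $(1-1/M)\varphi_{W_t}+\psi_{W_t}/M$.

\emph{Type B} is specified by $p,j_*\in\{1,\dots,m\}$, times $t_0,\dots,t_p\in(m,n+2]$, and integers $l_0,\dots,l_p$. Put $Y_{t,0}=1$ and $Y_{t,j}=Y_{t-j}$ for $j\ge1$, and let
\[
W_t=\sum_{j:\,t_j<t}e^{l_j/n}\,\frac{Y_{t_j}}{Y_{t_j,j}}\,Y_{t,j}.
\]
The rule predicts $\psi_{Y_{t-j_*}}$ if $W_t=0$ or $t$ is one of the $t_j$, and $\varphi_{W_t}$ otherwise.

Choose the prior so that each integer $i$ in the description adds at most $C\log(2+|i|)$ to $\log(1/w(e))$, and a support of size $d$ for $b$ adds $\log\binom md+\log(m+1)$. All rules are equivariant under rescaling of the data, so from now on $\omega=1$.

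\begin{lemma}\label{lem:param}
For every stationary ARCH($p$) process with $p\le m$, $R(\widehat f)\le Cp\ell/n$.
\end{lemma}

\begin{proof}
Some lag $j_*$ satisfies $\E|\log(V_t/Y_{t-j_*})|\le C\ell$. If $\|a\|_1\le1$, this follows from Lemma~\ref{lem:moment}. Otherwise take $a_{j_*}\ge1/p$. Then the logarithm is at least $-\log p$, and by stationarity its mean is $-\E\log\xi$.

Put $a_0=1$. Let $t_j$ be the first $t\in(m,n+1]$ with $a_jY_{t,j}\ge V_t/n^2$. If there is none, take $t_j=n+2$ and $l_j=0$. Otherwise choose $l_j$ so that the coefficient of $Y_{t,j}$ in the type B rule lies in $[a_j,a_je^{1/n}]$. Then $|l_j|\le1+n(2\ell+\sum_{t=1}^{n+1}|\log\xi_t|)$, so $\E\log(1/w(e))\le Cp\ell$.

At times other than the $t_j$ we have $1-1/n\le W_t/V_t\le e^{1/n}$, so the summand in \eqref{eq:mix} is at most $C(1+\xi_t)/n$. By \eqref{eq:psi}, each of the other summands is at most $C+2\log(2+\sum_{t=m+1}^{n+1}|\log(V_t/Y_{t-j_*})|)$. This has mean at most $C\ell$, and there are at most $p+1$ such summands.
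\end{proof}

For $b\in[0,n]^m$, define the approximation error
\[
\Delta(b)=\E\min\Big\{1,\Big(\frac{1+\sum_jb_jY_{t-j}}{V_t}-1\Big)^2\Big\}.
\]

\begin{lemma}\label{lem:sparse}
Suppose $\E\sqrt{Y_t}\le n^4$. If $b\in[0,n]^m$ has $d$ nonzero entries and $2\le M\le n$, then
\[
R(\widehat f)\le C\Big[\frac1M+\Delta(b)\log(M\ell)+\frac{d\log(em/d)+d\log(M\ell)+\ell}{n}\Big].
\]
\end{lemma}

\begin{proof}
Delete the entries of $b$ below $n^{-12}$. This removes from the forecast a quantity $D$ with $\E\min(1,D^2)\le\E\sqrt D\le1/n$. Round the other entries, and the intercept $1$, up to the grids of a type A rule with parameter $M$. The resulting $W_t$ is at least one, and
\[
\E\min\{1,(W_t/V_t-1)^2\}\le C(\Delta(b)+1/M).
\]
The integers used satisfy $|l_j|\le12M\ell+1$ and $|i|\le M|\log Y_1|+1$. This gives the last term of the bound.

The rule depends on the data only through $X_1$, so the conditional mean of each summand in \eqref{eq:mix} is a $\KL$ divergence. If $|W_t/V_t-1|\le1/2$, it is at most $2/M+C(W_t/V_t-1)^2$. Otherwise \eqref{eq:psi} bounds it by
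\[
\log M+C+2\log(2+\log(V_t+W_t))\le C\log(M\ell)+Cn^{-10}\sqrt{V_t+W_t}.
\]
Finally, $\E\sqrt{V_t+W_t}\le n^7$.
\end{proof}

\subsubsection{Stationarity controls the effective order}\label{sec:sub}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Given Lemma~\ref{lem:param}, it remains to show $R(\widehat f)\le Cn^{1/r-1}\ell^2$ when $\rho<1$. Put $s=r-1/\ell$. Since $\rho\|\xi\|_r\le1$, we have $1-\rho\|\xi\|_s\ge c/\ell$. So $\|Y_t\|_s\le C\ell$ by \eqref{eq:mink}.

We use Maurey's random rounding \citep{Pisier}. Let $k=\lceil n^{1/r}\ell\rceil$. Independently round each $a_j$ to a neighboring multiple $b_j$ of $1/k$, with mean $a_j$. Then $\E d\le k$ and $\E|b_j-a_j|^s\le2k^{1-s}a_j$.

The $s$th absolute moment of a sum of independent centered variables is at most twice the sum of their $s$th absolute moments \citep{vBE}. Applying this given $Y$,
\[
\E\Delta(b)\le\E\Big|\sum_j(b_j-a_j)Y_{t-j}\Big|^s\le4k^{1-s}\E Y_t^s\le Cn^{1/r-1}\ell .
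\]
Now average Lemma~\ref{lem:sparse} over $b$, with $M=n$.
\end{proof}

\subsubsection{Two inequalities for positive polynomials}

At $\rho=1$ the moment argument gives nothing. We show instead that a lag with a small coefficient rarely carries a large share of $V_t$. This needs two general inequalities. In both, the variables are $\xi_1,\xi_2,\dots$, and $\partial_i=\xi_i\,\partial/\partial\xi_i$.

The first is a chi-square analogue of a consequence of the Gaussian convexity theorem of \citet{Chen}, whose proof also uses an adapted drift.

\begin{lemma}\label{lem:var}
If $F\ge1$ is a positive polynomial, then $\Var(\log F)\le C\log\E\sqrt F$. The same holds for increasing limits of such polynomials with $\E\sqrt F<\infty$.
\end{lemma}

\begin{proof}
Let $\mu_i=\partial_i\log F\in[0,1]$, $w_i=\E[\mu_i\mid\F_{i-1}]$ and $\Sigma=\sum_i\E w_i^2$. Put $g(x)=\E[\log F\mid\F_{i-1},\xi_i=x]$. As a function of $\xi_i=x$, $\mu_i$ has the form $Bx/(A+Bx)$. Hence
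\[
\min(1,x)\,g'(1)\le xg'(x)\le\max(1,x)\,g'(1).
\]
It follows that $g'(1)\le Cw_i$ and $|g(x)-g(1)|\le Cw_i(x+|\log x|)$. Summing the variances of the martingale differences gives $\Var(\log F)\le C\Sigma$.

Let $\xi_i'=\xi_ie^{w_i/2}$. Since $\log F$ is nonnegative and convex in $(\log\xi_i)_i$,
\[
\E\log F(\xi')\ge\tfrac12\sum_i\E\mu_iw_i=\Sigma/2 .
\]
The map $\xi\mapsto\xi'$ is triangular and invertible. So the $\KL$ divergence of the law of $\xi'$ from that of $\xi$ is $\frac12\sum_i\E(e^{w_i/2}-1-w_i/2)\le\Sigma/8$. The Donsker--Varadhan inequality gives $\Sigma/4\le\log\E\sqrt F+\Sigma/8$, as required. Limits follow by dominated convergence.
\end{proof}

The second inequality uses a drift in the manner of \citet{EL} and \citet{Lehec}, together with size-biasing along a path \citep{LPP}.

\begin{lemma}\label{lem:atoms}
Let $F_j$ be at most $n$ positive polynomials, and let $F=1+\sum_jF_j$. If $\E F_j\le n^{-1/2}$ for all $j$, and $\E F\le e^\Lambda$ with $\Lambda\ge1$, then
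\[
\E\sum_j(F_j/F)^2\le C\sqrt{\Lambda/\ell}.
\]
\end{lemma}

\begin{proof}
We may assume $\Lambda\le\ell/16$ and $\E F_j>0$. Put $\pi_j=F_j/F$.

Fix $j$ and let $\Phi=F_j/\E F_j$. Its Doob martingale gives $\Phi=\prod_i(1+w_i(\xi_i-1))$, with predictable $w_i\in[0,1]$. Let $B=2/c_0$ and $\bar w_i=w_i\mathbf 1\{\sum_{i'\le i}w_{i'}^2\le B\ell\}$. By \eqref{eq:sqrt}, $\E[\sqrt\Phi\exp(c_0\sum w_i^2)]\le1$, so
\begin{equation}\label{eq:stop}
\P(\Phi\ge1,\ \bar w\ne w)\le n^{-2}.
\end{equation}
Define
\[
\mu_i^j=\partial_i\log F_j,\qquad O_j=\sum_i\bar w_i\mu_i^j,\qquad \Xi_j=\tfrac12\sum_i\bar w_i(\xi_i-1).
\]
We bound $\E\sum_j\pi_j^2O_j$ from above, and then show that $O_j$ is of order at least $\ell$ whenever $F_j$ is large.

\emph{Integration by parts.} The chi-square density satisfies $\frac12\E[(\xi_i-1)g]=\E\,\partial_ig$. Apply this to $g=\bar w_i\pi_j$, using
\[
\partial_i\pi_j=\pi_j\Big(\mu_i^j-\sum_{j'}\pi_{j'}\mu_i^{j'}\Big)\le(\pi_j-\pi_j^2)\mu_i^j .
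\]
Summing over $i$ gives $\E\pi_j^2O_j\le\E\pi_j(O_j-\Xi_j)$.

\emph{Size-biasing.} Write $\Phi=\sum_\gamma\nu_\gamma\xi^\gamma$, where $\xi^\gamma=\prod_{i\in\gamma}\xi_i$ and $\nu$ is a probability on sets of indices. Let $\E_\gamma g=\E[\xi^\gamma g]$. Under $\E_\gamma$ the variables are independent, with law $\chi_3^2$ on $\gamma$ and $\chi_1^2$ elsewhere.

Under the weights $\nu_\gamma\xi^\gamma/\Phi$, the average of $\mathbf 1\{i\in\gamma\}$ is $\mu_i^j$. Hence $O_j-\Xi_j$ is the average of $\frac12\sum_i\bar w_i(\E_\gamma\xi_i-\xi_i)$. For $y\ge0$ and $d\le3$ we have $\E e^{y(d-\chi_d^2)/2}\le e^{y^2}$. Since $\sum\bar w_i^2\le B\ell$, Jensen's inequality yields
\[
\E\big[\Phi e^{\theta(O_j-\Xi_j)}\big]\le e^{\theta^2B\ell}\qquad(\theta\ge0).
\]
Jensen's inequality for the weights $(1/F,\pi_1,\pi_2,\dots)$, with $F\ge1$, now gives
\[
\theta\,\E\sum_j\pi_j(O_j-\Xi_j)\le\E\log\Big(1+\sum_jF_je^{\theta(O_j-\Xi_j)}\Big)\le\Lambda+\theta^2B\ell .
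\]
Optimizing over $\theta$,
\begin{equation}\label{eq:overlap}
\E\sum_j\pi_j^2O_j\le2\sqrt{B\Lambda\ell}.
\end{equation}

\emph{Large terms have large $O_j$.} Under $\E_\gamma$, the factor $1+w_i(\xi_i-1)$ has conditional mean $1+2w_i\mathbf 1\{i\in\gamma\}$. Thus $\E_\gamma[\Phi\exp(-2\sum_{i\in\gamma}w_i)]\le1$. Averaging over $\gamma$ and using Jensen's inequality,
\[
\E\Big[\Phi^2\exp\Big(-2\sum_iw_i\mu_i^j\Big)\Big]\le1 .
\]
On $\mathcal B_j=\{F_j\ge n^{-1/4},\ \bar w=w,\ O_j\le\ell/16\}$ we have $\Phi e^{-2O_j}\ge n^{1/8}$. Therefore $\E[\Phi;\mathcal B_j]\le n^{-1/8}$, and
\[
\sum_j\E[\pi_j^2;\mathcal B_j]\le\sum_j\E[F_j;\mathcal B_j]\le n^{-1/16}.
\]
Terms with $F_j<n^{-1/4}$ contribute at most $n^{-1/4}$ to $\E\sum\pi_j^2$. The remaining terms with $\bar w\ne w$ contribute at most $1/n$, by \eqref{eq:stop}. All other terms have $O_j>\ell/16$, and \eqref{eq:overlap} applies to them.
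\end{proof}

\subsubsection{Finite variance is enough}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:boundary}]
Let $L=\ell^{1/9}$ and $k=\lceil n/L\rceil$. Among the lags in $(k,m]$, let $J$ consist of $k$ with the largest coefficients, and let $\mathcal K$ be the rest.

Put $b_j=a_j$ for $j\notin\mathcal K$. For $j\in\mathcal K$, independently put $b_j=La_j$ with probability $1/L$, and $b_j=0$ otherwise. Then $\E d\le3k$. For any event $\mathcal H$ determined by the process,
\begin{equation}\label{eq:thin}
\E\Delta(b)\le\P(\mathcal H^c)+L\,\E\Big[\sum_{j\in\mathcal K}(a_jY_{t-j}/V_t)^2;\ \mathcal H\Big].
\end{equation}
We show that the right side is at most $C/L$ for a suitable $\mathcal H$. Lemma~\ref{lem:sparse} with $M=\lceil\ell\rceil$, and concavity of $d\log(em/d)$, then give $R(\widehat f)\le C(\log\ell)/L\le C\ell^{-1/10}$.

\emph{Step 1: the lags in $J$ see much of the recent past.} Let
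\[
T_t=1+\sum_{j\in J}Y_{t-j},\qquad S_t=1+\sum_{j=1}^{2m}Y_{t-j}.
\]
By Lemmas~\ref{lem:moment} and~\ref{lem:var}, $\log T_t$ and $\log S_t$ have variance at most $\sigma^2=C\ell$.

For $-2m<t\le m$, let $T_t'$ be the part of $T_t-1$ coming from times in $[-2m,-1]$. These $3m$ numbers are at most $S_0-1$ and sum to $k(S_0-1)$. So at least $k/2$ of them are at least $k(S_0-1)/(6m)$, and for these $T_t\ge S_0/(3L)$.

With probability at least $3/4$, $\log S_0\ge\E\log S_0-2\sigma$. By stationarity,
\[
\P\big(\log T_t\ge\E\log S_0-2\sigma-\log(3L)\big)\ge\frac{k}{8m}\ge\frac1{4L}.
\]
Chebyshev's inequality gives $\E\log(S_t/T_t)\le2\sigma+\log(3L)+2\sigma\sqrt L$. A second application shows that
\[
\mathcal H=\{S_t\le KT_t\},\qquad K=\exp(C\sqrt{L\ell}),
\]
satisfies $\P(\mathcal H^c)\le1/L$.

Now put $\tau=\lceil nK^2\ell^2\rceil$. Split $Y_s=Y_s^{\rm old}+Y_s^{\rm new}$, where the old part has sources $v\le s-\tau$ in \eqref{eq:chain}. Split $V_s$ likewise. We bound the two contributions to \eqref{eq:thin} separately.

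\emph{Step 2: old sources.} We use a fact familiar from directed polymers \citep{CSY}: a positive supermartingale decays when single sites carry much of its mass. Take $\mathcal S=(-\infty,0]$ and $w_s=V_s^{\mathcal S}/(1+Z_{s-1}^{\mathcal S})$. By \eqref{eq:sqrt}, \eqref{eq:super} and Lemma~\ref{lem:moment},
\[
2c_0\sum_{s=1}^\tau\E w_s^2\le\E\log(1+Z_0^{\mathcal S})\le C\ell .
\]
For $1\le s\le\tau$, $w_s$ is at least the stationary quantity $V_s^{\rm old}/(1+Z_{s-1}^{\mathbb Z})$. That quantity therefore has second moment at most $C\ell/\tau$.

For $t-m\le s<t$ we have $1+Z_{s-1}^{\mathbb Z}\le S_t$. For $j\in\mathcal K$, the choice of $J$ gives $V_t\ge a_jT_t$. Hence
\[
\E\Big[\sum_{j\in\mathcal K}(a_jY_{t-j}^{\rm old}/V_t)^2;\ \mathcal H\Big]
\le K^2\sum_{j=1}^m\E(Y_{t-j}^{\rm old}/S_t)^2\le\frac{CK^2m\ell}{\tau}\le\frac C\ell .
\]

\emph{Step 3: new sources.} For $j\in\mathcal K$, $F_j=a_jY_{t-j}^{\rm new}$ is a positive polynomial, and $1+\sum F_j\le V_t$.

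Consider a renewal process started at $0$ with the possibly defective step law $a$. It visits $i$ with probability $\E G(0,i)$. So $A_{k+1}\E Y_s^{\rm new}$ is its expected number of steps longer than $k$ which start before time $\tau$. This is at most $1+\tau/k$.

Put $\Lambda=\log(2+\tau/k)\le C\sqrt{L\ell}$. Then $1+\sum\E F_j\le e^\Lambda$. Also $a_j\le A_{k+1}/k$ on $\mathcal K$, so $\E F_j\le e^\Lambda/k\le n^{-1/2}$. Lemma~\ref{lem:atoms} gives
\[
\E\sum_{j\in\mathcal K}(a_jY_{t-j}^{\rm new}/V_t)^2\le C(L/\ell)^{1/4}=C/L^2 .
\]
The three steps bound \eqref{eq:thin} by $C/L$.
\end{proof}

\subsubsection{Lower bounds}

In the hard instances, one large coefficient creates spikes and many small ones are hidden behind it. Fix $\beta\in(3^{-1/2},2)$. Put $\kappa=\kappa(\beta)$, $q=\kappa/2<1$ and $\lambda=\E(\beta\xi)^q<1$. Constants in the next four lemmas depend only on $\beta$.

Given $0\le\alpha\le\beta$, $\delta>0$ and $1\le k\le p/2$, let $J=\{k+1,\dots,2k\}$ and
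\[
\omega=1,\qquad a_1=\alpha,\qquad a_j=\delta u_j\quad(j\in J),
\]
with all other coefficients zero. Steps of a chain with length in $J$ are called \emph{long}. Draw $u$ uniformly from $\{1,2\}^J$, and let $\I_N$ be the mutual information $I(u;\X_1^N)$.

Any forecaster can be applied at time $t\ge n$ to the last $n$ observations. Its risk, averaged over $u$, does not depend on $t$ and is at least $I(u;X_{t+1}\mid\X_1^t)$. So if all these processes lie in the class, then
\begin{equation}\label{eq:info}
\RR_n(p,\rho)\ge(\I_N-\I_n)/N\qquad\text{for every }N.
\end{equation}
We show that $n$ observations reveal little about $u$, while somewhat more reveal a fixed fraction of it. Define
\[
\eta=\E\Big(\delta\sum_{s=1}^{2k}Y_s^\alpha\Big)^q,\qquad
U_t=1+\delta\sum_{j\in J}u_jY_{t-j},\qquad D_t=4\delta\sum_{i=0}^{2k-1}Y_{t-i}.
\]
For $u\in[0,4]^J$ and $t<v\le t+k$ we have $U_v\le1+D_t$.

\begin{lemma}\label{lem:stat}
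There is $\eta_0>0$ such that, if $\eta\le\eta_0$, every $u\in[0,4]^J$ gives a stationary process with $\E D_t^q\le C\eta$ and $\E(V_t-V_t^\alpha)^q\le C\eta$.
\end{lemma}

\begin{proof}
We have $Y_s=\sum_{v\le s}U_v\Pi(v,s)$, where $\Pi(v,s)=\alpha^{s-v}\xi_v\cdots\xi_s$ has $q$th moment at most $\lambda^{s-v}$. Let $\Gamma_l$ be the sum of $\Pi(v,s)$ over $-lk<v\le-lk+k$ and $-2k<s\le0$, with $v\le s$. Then
\[
D_0\le4\delta\sum_{l\ge1}(1+D_{-lk})\Gamma_l,
\]
and $\Gamma_l$ is independent of $D_{-lk}$. For $l\le3$, $\E(\delta\Gamma_l)^q\le\eta$. Also $\sum_{l\ge4}\E\Gamma_l^q\le2k\lambda^k/(1-\lambda)\le C$, and $\delta^q\le C\eta$. Thus $\E D_0^q\le C\eta(1+\E D_0^q)$.

The same inequality holds when \eqref{eq:chain} is restricted to chains with a bounded number of steps, and then all moments are finite. Rearranging and removing the restriction proves finiteness and the first bound. The second follows from $V_t-V_t^\alpha=\sum_{v\le t}(U_v-1)\alpha^{t-v}\xi_v\cdots\xi_{t-1}$.
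\end{proof}

\begin{lemma}\label{lem:little}
If $\eta\le\eta_0$, then $\I_n\le Ck\zeta^{1/3}$, where
\[
\zeta=\eta+\min\Big\{\eta n/k,\ \ n\max_{u\in\{1,2\}^J}\E_u\min(1,\delta^2Y_t^2)\Big\}.
\]
\end{lemma}

\begin{proof}
The coordinates of $u$ are independent of each other and of $\F_0$. Hence
\[
\I_n\le\sum_{j\in J}I(u_j;\X_1^n\mid\F_0,u_{-j}).
\]
Each term is at most the mean total variation distance between the conditional laws $P$ for $u_j=2$ and $P'$ for $u_j=1$. Given $\F_0$ and $\X_1^{t-1}$, both laws make $X_t$ centered Gaussian. Let $1-g_{tj}$ be the ratio of the variance under $P'$ to that under $P$. Then $g_{tj}\in[0,1]$.

For $\vartheta\le1/4$, let $P''$ follow $P'$ while $\sum_{s\le t}g_{sj}^2\le\vartheta$, and follow $P$ afterwards. Then $\KL(P\|P'')\le C\vartheta$, and $P''$ agrees with $P'$ on $\{\sum_{t\le n}g_{tj}^2\le\vartheta\}$. By the inequalities of Pinsker and Markov,
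\begin{equation}\label{eq:tv}
\TV(P,P')\le C\sqrt\vartheta+\vartheta^{-1}\,\E_P\sum_{t=1}^ng_{tj}^2 .
\end{equation}

Run all the processes $V_t(u)$ on the same innovations. They increase with $u$. Suppose the data come from $u$, with $u_j=2$. The variance under $P'$ is computed from these data, so it is at least $V_t(u-e_j)$, where $e_j$ is the $j$th unit vector. Thus $g_{tj}$ is at most the fraction of $V_t(u)$ carried by chains which use lag $j$.

The sum of these fractions is at most the weighted mean number of long steps. By Jensen's inequality, that is at most $\log_2(V_t(2u)/V_t(u))$. Lemma~\ref{lem:stat} now gives
\[
\E\sum_{j:\,u_j=2}g_{tj}^2\le\E\log_2(1+V_t(2u)-V_t^\alpha)\le C\eta\qquad\text{for all }t.
\]
For $t>2k$ we also have $g_{tj}=\delta Y_{t-j}/V_t\le\min(1,\delta Y_{t-j})$.

Summing \eqref{eq:tv} over $j$ gives $\I_n\le Ck(\sqrt\vartheta+\zeta/\vartheta)$. Take $\vartheta=\zeta^{2/3}$. If this exceeds $1/4$, use $\I_n\le k$.
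\end{proof}

\begin{lemma}\label{lem:light}
If $\alpha=0$ and $k\delta$ is below a small constant, then $\I_N\ge ck$ for $N=2k+\lceil C\delta^{-2}\rceil$.
\end{lemma}

\begin{proof}
Let $\mathrm{cov}(h)$ be the autocovariance of $Y$ for fixed $u$. By \eqref{eq:mink}, $\|Y_t-\xi_t\|_4\le Ck\delta$, so $\mathrm{cov}(0)=2+O(k\delta)$. For $h\ge1$, $\mathrm{cov}(h)=\sum_ia_i\,\mathrm{cov}(h-i)$. This gives first $\sup_{h\ge1}|\mathrm{cov}(h)|\le C\delta$, and then $\mathrm{cov}(h)=2a_h+O(k\delta^2)$. Hence
\[
\widehat c_j=\frac1{N-2k}\sum_{t=2k+1}^NY_t(Y_{t-j}-Y_{t-1})
\]
has mean $\delta(2u_j+O(k\delta))$.

By \eqref{eq:chain}, resampling $\xi_v$ changes $Y_t$ by at most $C\chi_{t-v}$ in $L^4$, for numbers $\chi_i\ge0$ with $\sum_i\chi_i\le(1-\|a\|_1\|\xi\|_4)^{-1}\le2$. So the sum defining $\widehat c_j$ changes in $L^2$ by at most $C$ for each $v$, and these changes total at most $C(N-2k)$. The Efron--Stein inequality gives $\Var\widehat c_j\le C/(N-2k)$.

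Comparing $\widehat c_j$ with $3\delta$ thus recovers $u_j$ with probability at least $3/4$. Therefore $\I_N\ge\sum_jI(u_j;\X_1^N)\ge ck$.
\end{proof}

\begin{lemma}\label{lem:spike}
Suppose $\alpha=\beta(1-1/\ell)$, $\eta\le\eta_0$, $k\ge\ell^2$ and $n^{-2}\le\delta^\kappa\le n^{-1}$. Then $\I_N\ge ck$ for $N=4k+\lceil\delta^{-\kappa}\rceil$.
\end{lemma}

\begin{proof}
Fix $u$ and put $x=1/\delta$.

\emph{Step 1: spikes.} Choose $h=O(\ell)$ with $\lambda^h/(1-\lambda)\le n^{-3}$. Let $\mathcal E_s$ be the event that the first $h$ terms of the series for $Y_s^\beta$ sum to at least $x$. It depends only on $\xi_{s-h+1},\dots,\xi_s$. The rest of the series exceeds one with probability at most $n^{-3}$. So $\P(\mathcal E_s)\ge cx^{-\kappa}$ by Theorem~\ref{thm:kesten}. On $\mathcal E_s$ we have $\delta Y_s\ge(1-1/\ell)^h\ge c$.

For $i\ge0$, $Y_i^\beta$ equals $Y_0^\beta\beta^i\xi_1\cdots\xi_i$ plus a term which is independent of $\F_0$ and stochastically smaller than $Y_0^\beta$. Hence
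\begin{equation}\label{eq:cluster}
\P(Y_i^\beta\ge x\mid\F_0)\le\lambda^i(2Y_0^\beta/x)^q+Cx^{-\kappa}.
\end{equation}
As $q<\kappa<q+1$, Theorem~\ref{thm:kesten} gives $\E[\min(1,Y_0^\beta/y)(Y_0^\beta)^q]\le Cy^{-q}$ for $y\ge1$. Also $\E\min(1,Y_0^\beta/y)\le Cy^{-q}$. So for $B\ge1$,
\begin{equation}\label{eq:ramp}
\P\Big(\sum_{i=0}^{h-1}Y_{-i}^\beta>Bx,\ \mathcal E_0\Big)
\le\sum_{i=0}^{h-1}\E\Big[\min\Big(1,\frac{Y_{-i}^\beta}{Bx}\Big);\,Y_0^\beta\ge x\Big]\le CB^{-q}x^{-\kappa},
\end{equation}
where we used $hx^{-q}\le1$.

\emph{Step 2: the variance returns to order one.} We claim that $V_j$, $j\in J$, is tight conditionally on $\mathcal E_0$. Here tightness is uniform in everything except $\beta$.

Let $C_*=\max(V_{1-h},1+D_{-h})$. It is independent of $\mathcal E_0$, and tight by Lemma~\ref{lem:stat}. Since $h\le k$ and $V_t=U_t+\alpha Y_{t-1}$, induction gives $Y_t\le C_*Y_t^\beta$ for $-h<t\le0$. Hence $D_0\le D_{-h}+4\delta C_*\sum_{i=0}^{h-1}Y^\beta_{-i}$, which is conditionally tight by \eqref{eq:ramp}.

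Restarting the recursion after time $0$ gives
\[
V_j\le(1+D_0)\sum_{v=1}^jG(v,j)+\alpha D_0\,G(1,j)/\delta .
\]
The $G$'s here are independent of $\mathcal E_0$. The sum is at most $V_j$, which is unconditionally tight.

A chain from $1$ to $j\le2k$ has at most one long step. The chain with none has $q$th moment at most $\lambda^k\le\delta^q$. The others total at most $2\delta V_j^\alpha\sum_{s\ge1}\Pi(1,s)$, and the last sum has the law of $Y_0^\alpha$. So $G(1,j)/\delta$ is tight, which proves the claim.

Consequently there is $B$ with $\P(V_j\le B\delta Y_0\mid\mathcal E_0)\ge3/4$ for all $j\in J$. Call $s$ \emph{good} if $\mathcal E_s$ occurs and $V_{s+j}\le B\delta Y_s$ for at least half of the $j\in J$. By Markov's inequality, $s$ is good with probability at least $cx^{-\kappa}$.

The number of good $s\in(2k,N-2k]$ thus has mean at least $c$. It is at most the number of such $s$ with $Y_s^\beta\ge x$, whose second moment is at most $C$ by \eqref{eq:cluster} and Theorem~\ref{thm:kesten}. So a good $s$ exists in this range with probability at least $c$.

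\emph{Step 3: a good spike separates most hypotheses.} Let $u'$ be an independent uniform element of $\{1,2\}^J$, and write $\E',\P'$ for averages over $u'$ alone. Let $v_t(u')$ be the conditional variance computed from the data with parameter $u'$. Put
\[
\mathcal L(u')=\prod_{t=2k+1}^N\frac{\varphi_{v_t(u')}(X_t)}{\varphi_{V_t}(X_t)},\qquad
H(u')=-\sum_{t=2k+1}^N\log\int\sqrt{\varphi_{v_t(u')}\varphi_{V_t}} .
\]

Given a good $s$, define the matrix $\mathbf A_{ji}=\delta Y_{s+j-i}/V_{s+j}$ for $j,i\in J$. Then $v_{s+j}(u')/V_{s+j}=1+(\mathbf A(u'-u))_j\in[1/2,2]$. Hence $H(u')\ge c\|\mathbf A(u'-u)\|_1^2/k$.

The row sums of $\mathbf A$ are at most one, so at most $k/4$ columns have sum above $4$. Thus at least $k/4$ indices $j$ have $\mathbf A_{jj}\ge1/B$ and column sum at most $4$. Condition on the other coordinates of $u'$. Then $\|\mathbf A(u'-u)\|_1$ has mean at least $k/(8B)$, and each free coordinate changes it by at most $4$. McDiarmid's inequality gives
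\[
\P'(H\le c_1k)\le e^{-c_1k}
\]
for some $c_1>0$.

We finish as in \citet{HO}. The Donsker--Varadhan inequality, applied to the posterior of $u$, gives $\I_N\ge-\E\log\E'\sqrt{\mathcal L}$. Both $\mathcal L$ and $\sqrt{\mathcal L}e^H$ have mean one. So
\[
W=\E'[\sqrt{\mathcal L}e^H]+\sqrt{\E'\mathcal L}
\]
has mean at most $2$. We always have $\E'\sqrt{\mathcal L}\le W$. When a good $s$ exists, splitting on $\{H\le c_1k\}$ and using Cauchy--Schwarz gives $\E'\sqrt{\mathcal L}\le e^{-c_1k/2}W$. Therefore $\I_N\ge ck-\log2$, which suffices as $k\ge\ell^2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:boundary}]
In each case below, $\zeta$ is small enough that Lemma~\ref{lem:little} makes $\I_n$ at most half the lower bound on $\I_N$. Then \eqref{eq:info} gives $\RR_n\ge ck/N$. The constant $\varepsilon>0$ is chosen last, depending only on $\rho$.

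(a) For any $\rho$, take $\beta=1$, $\alpha=0$, $k=\lfloor\min(p/2,\sqrt n)\rfloor$ and $\delta=\varepsilon/\sqrt n$. Then $\|a\|_1\le2\varepsilon$, $\E Y_t^2\le C$ and $\zeta\le C\sqrt\varepsilon$. Lemma~\ref{lem:light} gives $\RR_n\ge c\min(p,\sqrt n)/n$. This proves Theorem~\ref{thm:main} when $r=2$ or $p\le\sqrt n$.

In the remaining cases $\alpha=\beta(1-1/\ell)$, and we use Lemma~\ref{lem:spike}. If $\beta\le1$, then $\E Y_t^\alpha\le\ell$, so $\eta\le(2k\delta\ell)^q$.

(b) For $3^{-1/2}<\rho\le1$ and $p>\sqrt n$, take $\beta=\rho$, $k=\lfloor\min(p/2,n^{1/\kappa})\rfloor$ and $\delta=(n\ell^3)^{-1/\kappa}$. Then $k\delta\le\ell^{-3/2}$, so $\eta\to0$ and $\|a\|_1\le\rho(1-1/(2\ell))$. By \eqref{eq:mink}, $\|Y_t\|_\kappa\le C\ell$. Hence
\[
n\,\E\min(1,\delta^2Y_t^2)\le n\delta^\kappa\E Y_t^\kappa\le C/\ell,
\]
and $\zeta\to0$. Here $N\le2n\ell^3$. Monotonicity in $\rho$ covers $\rho>1$ and completes Theorem~\ref{thm:main}.

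(c) For $\rho=1$ and $p=m$, take $\beta=1$, $k=\lfloor n/4\rfloor$ and $\delta=\varepsilon/(n\ell)$. Then $\|a\|_1<1$, $\zeta\le C\eta\le C\sqrt\varepsilon$ and $N\le2n\ell/\varepsilon$. So $\RR_n(m,1)\ge c/\ell$.

(d) For $\rho>1$ and $p=m$, fix $1<\beta<\min(\rho,2)$, so that $\kappa<1$. Take $k=\lfloor n/4\rfloor$ and $\delta=(\varepsilon/n)^{1/\kappa}$. Then $k\delta\to0$, so $\|a\|_1\le\rho$. By Theorem~\ref{thm:kesten},
\[
\P\Big(\sum_{s=1}^{2k}Y_s^\alpha>y\Big)\le2k\,\E\min(1,Y_0^\beta/y)\le Cky^{-\kappa}.
\]
Integrating gives $\zeta\le C\eta\le C\sqrt{k\delta^\kappa}\le C\sqrt\varepsilon$. Since $N\le3n/\varepsilon$, we get $\RR_n(m,\rho)\ge c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:point}]
Choose $\widehat V$ so that $\varphi_{\widehat V}$ minimizes the Hellinger distance to $\widehat f$, to within $1/n$. The squared Hellinger distance between $\varphi_{\widehat V}$ and $\varphi_{V_{n+1}}$ is at least a constant times the stated loss. By the triangle inequality, it is at most $C\,\KL(\varphi_{V_{n+1}}\|\widehat f)+C/n^2$. This gives the upper bounds.

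In the hard instances, $V_{n+1}\in[v,2v]$, where $v$ is computed from the data with $u\equiv1$. Clipping $\widehat V$ to this interval does not increase its loss. After clipping, $\KL(\varphi_{V_{n+1}}\|\varphi_{\widehat V})$ is at most a constant times that loss. So the lower bounds carry over.
\end{proof}

\section{Application}\label{sec:app}

Volatility is most often forecast with GARCH models,
\[
V_t=\omega+\sum_{i=1}^p\alpha_iY_{t-i}+\sum_{i=1}^p\beta_iV_{t-i},\qquad \alpha_i,\beta_i\ge0 .
\]
Their persistence is $\|\alpha\|_1+\|\beta\|_1$. We again measure risk against $V_{n+1}$, which now depends on the infinite past.

\begin{corollary}
Let $\rho<1$. Over all stationary Gaussian GARCH processes with persistence at most $\rho$ and order $p\le n/\log^2n$, the minimax risk lies between $cn^{1/r-1}/\log^3n$ and $Cn^{1/r-1}\log^2n$. The same forecaster $\widehat f$ attains the upper bound.
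\end{corollary}

\begin{proof}
The class contains the ARCH processes of order $\lfloor n/\ell^2\rfloor\ge n^{1/r}$ with $\|a\|_1\le\rho$, which gives the lower bound.

Each process in the class is ARCH of infinite order, with $a=\sum_{i\ge0}\alpha*\beta^{*i}$. Here $\|a\|_1\le\rho$ and $\sum_{j>m}a_j\le\rho^{m/p-1}\le1/n$. Neither \eqref{eq:mink}, \eqref{eq:mix} nor Lemma~\ref{lem:sparse} uses finiteness of the order. Round $a_1,\dots,a_m$ as in \S\ref{sec:sub}. With the intercept scaled to one, the omitted part of $V_t$ has mean at most $C/n$. So the bound on $\E\Delta(b)$ changes only by a constant factor.
\end{proof}

Ignoring logarithms, the rate is $n^{-1/2}$ up to persistence $3^{-1/2}\approx0.58$. This is the familiar rate of convex aggregation \citep{JN}. It slows to $n^{-1/3}$ at persistence $\pi^{1/3}/2\approx0.73$, and to about $n^{-0.13}$ at $0.9$.

\section{Discussion}\label{sec:disc}

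For ARCH models, the idea of \citet{MSS} that stationarity regularizes has a precise scope. Covariance stationarity suffices for uniform learning, even with a number of parameters proportional to the sample size. A fixed margin improves the rate from logarithmic to polynomial, with an exponent given by the tail index. Strict stationarity gains at most logarithmic factors over counting parameters.

Several gaps remain. Theorem~\ref{thm:main} is sharp only up to logarithms. In Theorem~\ref{thm:boundary} we have placed the exponent of $1/\log n$ between $1/10$ and $1$; we expect the lower bound to be the truth, but have not proved it. The bounds concern expected risk in a correctly specified Gaussian model, so they are not data-dependent guarantees under misspecification. Finally, our forecaster mixes over a very large family of rules, and we have not shown that its rates can be attained in polynomial time.

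\begin{thebibliography}{99}\small

\bibitem[Berkes et~al.(2003)]{BHK}
I.~Berkes, L.~Horv\'ath and P.~Kokoszka. GARCH processes: structure and estimation. \emph{Bernoulli}, 9, 2003.

\bibitem[Bougerol and Picard(1992)]{BP}
P.~Bougerol and N.~Picard. Stationarity of GARCH processes and of some nonnegative time series. \emph{Journal of Econometrics}, 52, 1992.

\bibitem[Brownlees and Llorens-Terrazas(2021)]{BL}
C.~Brownlees and J.~Llorens-Terrazas. Empirical risk minimization for time series: nonparametric performance bounds for prediction. arXiv:2108.05184, 2021.

\bibitem[Chen(2023)]{Chen}
W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351, 2023.

\bibitem[Comets et~al.(2003)]{CSY}
F.~Comets, T.~Shiga and N.~Yoshida. Directed polymers in a random environment: path localization and strong disorder. \emph{Bernoulli}, 9, 2003.

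\bibitem[Deng et~al.(2026)]{DSC}
R.~Deng, G.~Shen and N.~H. Chan. Nonparametric GARCH: an iterated neural estimator. arXiv:2611.04157, 2026.

\bibitem[Eldan and Lee(2018)]{EL}
R.~Eldan and J.~R. Lee. Regularization under diffusion and anticoncentration of the information content. \emph{Duke Mathematical Journal}, 167, 2018.

\bibitem[Engle(1982)]{Engle}
R.~F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica}, 50, 1982.

\bibitem[Giraitis et~al.(2000)]{GKL}
L.~Giraitis, P.~Kokoszka and R.~Leipus. Stationary ARCH models: dependence structure and central limit theorem. \emph{Econometric Theory}, 16, 2000.

\bibitem[Goldie(1991)]{Goldie}
C.~M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Annals of Applied Probability}, 1, 1991.

\bibitem[Han et~al.(2023)]{HJW}
Y.~Han, S.~Jana and Y.~Wu. Optimal prediction of Markov chains with and without spectral gap. \emph{IEEE Transactions on Information Theory}, 69, 2023.

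\bibitem[Han et~al.(2024)]{HJiW}
Y.~Han, T.~Jiang and Y.~Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

\bibitem[Haussler and Opper(1997)]{HO}
D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics}, 25, 1997.

\bibitem[Juditsky and Nemirovski(2000)]{JN}
A.~Juditsky and A.~Nemirovski. Functional aggregation for nonparametric regression. \emph{Annals of Statistics}, 28, 2000.

\bibitem[Kesten(1973)]{Kesten}
H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, 131, 1973.

\bibitem[Lehec(2016)]{Lehec}
J.~Lehec. Regularization in $L_1$ for the Ornstein--Uhlenbeck semigroup. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 25, 2016.

\bibitem[Lyons et~al.(1995)]{LPP}
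R.~Lyons, R.~Pemantle and Y.~Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Annals of Probability}, 23, 1995.

\bibitem[McDonald et~al.(2011)]{MSS}
D.~J. McDonald, C.~R. Shalizi and M.~Schervish. Generalization error bounds for stationary autoregressive models. arXiv:1103.0942, 2011.

\bibitem[McDonald et~al.(2017)]{MSS17}
D.~J. McDonald, C.~R. Shalizi and M.~Schervish. Nonparametric risk bounds for time-series forecasting. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Meir(2000)]{Meir}
R.~Meir. Nonparametric time series prediction through adaptive model selection. \emph{Machine Learning}, 39, 2000.

\bibitem[Mohri and Rostamizadeh(2009)]{MR}
M.~Mohri and A.~Rostamizadeh. Rademacher complexity bounds for non-i.i.d.\ processes. In \emph{Advances in Neural Information Processing Systems 21}, 2009.

\bibitem[Pisier(1981)]{Pisier}
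G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--81.

\bibitem[Robinson and Zaffaroni(2006)]{RZ}
P.~M. Robinson and P.~Zaffaroni. Pseudo-maximum likelihood estimation of ARCH($\infty$) models. \emph{Annals of Statistics}, 34, 2006.

\bibitem[Subba~Rao(2006)]{Subba}
S.~Subba~Rao. A note on uniform convergence of an ARCH($\infty$) estimator. \emph{Sankhy\=a}, 68, 2006.

\bibitem[von Bahr and Esseen(1965)]{vBE}
B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36, 1965.

\bibitem[Yang and Barron(1999)]{YB}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.

\end{thebibliography}
\end{document}
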